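# A short proof that hypermetric inequalities leave the Vertex Cover integrality gap at 2 − o(1)

Claude

*Autonomous unpublished manuscript*

## Abstract

Georgiou, Magen and Tourlakis proved that the standard semidefinite programming (SDP) relaxation of VERTEX COVER keeps its integrality gap of $2-o(1)$ when the hypermetric inequalities on $O(\sqrt{\log n/\log\log n})$ points are added. They later removed the bound on the number of points. We give a short proof of the unrestricted statement, with gap $2-O(\sqrt{\log\log n/\log n})$ for all sufficiently large $n$.

All the hypermetric inequalities are verified by one lemma with four short cases. The vertex cover bound comes from a classical dimension count, so the Frankl–Rödl theorem is not needed.

## 1 Introduction

The VERTEX COVER problem asks for a smallest set of vertices containing an endpoint of every edge of a given graph. A maximal matching yields a 2-approximation. Khot and Regev [13] showed that no smaller constant is achievable in polynomial time if the Unique Games Conjecture holds and P ≠ NP, and a recent preprint [15] announces NP-hardness without the conjecture. Integrality gaps give unconditional evidence, by exhibiting graphs on which a particular relaxation fails.

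The standard SDP for a graph $G=(V,E)$ with $V=[n]$ is

$$
\begin{array}{lll}
\min & \sum_{i\in V}(1+\mathbf v_0\cdot\mathbf v_i)/2 &\\
\text{s.t.} & (\mathbf v_0-\mathbf v_i)\cdot(\mathbf v_0-\mathbf v_j)=0 & \forall\, ij\in E\\
& \|\mathbf v_i\|=1 & \forall\, i\in\{0\}\cup V.
\end{array}\tag{1}
$$

Its integrality gap on $G$ is the size of a minimum vertex cover divided by the optimum of (1). This ratio is at most 2, and Kleinberg and Goemans [14] showed that it can be $2-o(1)$.

In an integral solution the squared distances form a multiple of a cut metric. One may therefore add the *hypermetric inequalities*

$$
\sum_{0\le i<j\le n} b_ib_j\|\mathbf v_i-\mathbf v_j\|^2\le 0
\qquad \text{for all } \mathbf b\in\mathbb Z^{n+1} \text{ with } \sum_{i=0}^n b_i=1. \tag{2}
$$

The gap was shown to survive the triangle inequalities by Charikar [1], and the pentagonal inequalities by Hatami, Magen and Markakis [10]. Georgiou, Magen and Tourlakis [7] extended this to every $\mathbf b$ with $O(\sqrt{\log n/\log\log n})$ nonzero entries, and subsequently [8] to every $\mathbf b$. We give a short proof of the stronger of these two results.

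**Theorem 1** *For every sufficiently large $n$ there is an $n$-vertex graph on which SDP (1), together with all the inequalities (2), has integrality gap at least $2-O(\sqrt{\log\log n/\log n})$.*

Deleting constraints cannot decrease the gap, so Theorem 1 contains the main theorem of [7]. Our contribution is the proof, and we claim no novelty for the statement.

The argument runs as follows. We start from Charikar's tensored cube vectors and give each vertex a coordinate of its own. A hypermetric inequality then says that an integer combination of these vectors is long. The only delicate combinations are those whose coefficients sum to 2. Such a combination is either the sum of two of the vectors, which is the triangle inequality, or its squared coefficients add up to at least 4. In the second case the private coordinates supply the missing length. Section 4 traces these ingredients to earlier work and explains what has been simplified.

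## 2 Preliminaries

For $\mathbf w,\mathbf w'\in\{-1,1\}^m$, the Hamming distance is $d_H(\mathbf w,\mathbf w')=(m-\mathbf w\cdot\mathbf w')/2$. We write $Q_m$ for the set of the $2^{m-1}$ points of $\{-1,1\}^m$ with an even number of negative entries. All distances within $Q_m$ are even.

Parentheses denote concatenation of vectors, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis of $\mathbb R^n$. The coordinates of the tensor power $\mathbf u^{\otimes q}$ are the products $u_{k_1}\cdots u_{k_q}$, so $\mathbf u^{\otimes q}\cdot\mathbf v^{\otimes q}=(\mathbf u\cdot\mathbf v)^q$.

We quote two textbook facts. The first is Bertrand's postulate: for $x\ge1$ there is a prime in $[x,2x]$. The second is Hoeffding's bound [11]: for $t\ge 0$,

$$
\sum_{j\le (m-t)/2}\binom mj\le 2^m e^{-t^2/(2m)}.
$$

**Hypermetric inequalities as length bounds.** Suppose that $\mathbf y_0=\mathbf 0$ and $\|\mathbf y_i\|^2=D$ for $1\le i\le n$. If $\sum_{i=0}^n b_i=1$, expanding the squares gives

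$$
\sum_{0\le i<j\le n}b_ib_j\|\mathbf y_i-\mathbf y_j\|^2
= D\sum_{i=1}^n b_i-\Big\|\sum_{i=1}^n b_i\mathbf y_i\Big\|^2. \tag{3}
$$

This is the standard identity behind the geometric description of hypermetrics in [2].

## 3 Construction and proof

Our graphs join points of the cube at one fixed distance, slightly below the diameter. We take that distance to be twice a prime, so that independent sets can be bounded by the linear algebra method of Frankl and Wilson [5] and Frankl [3].

**Lemma 1** *Let $p$ be an odd prime and let $m=2p+t$ with $1\le t\le p$. If no two points of $A\subseteq Q_m$ are at distance $2p$, then $|A|\le 2^m e^{-t^2/(6p)}$.*

**Proof:** Distances within $A$ are even, smaller than $4p$ and different from $2p$. Hence the only one divisible by $p$ is 0. For $\mathbf w\in A$, consider the polynomial

$$
f_{\mathbf w}(\mathbf x)=1-\Big(\frac{m-\mathbf w\cdot\mathbf x}{2}\Big)^{p-1}
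$$

over $\mathbb F_p$. By Fermat's little theorem it equals 1 at $\mathbf w$ and 0 at the other points of $A$. These $|A|$ functions on $A$ are therefore linearly independent. Since $x_k^2=1$ on $A$, they lie in the span of the multilinear monomials of degree less than $p$. Thus $|A|\le\sum_{j<p}\binom mj$. Hoeffding's bound and $m\le 3p$ finish the proof. □

The SDP solution uses only the fact that all edges have the same, nearly antipodal, inner product.

**Theorem 2** *Let $q\ge12$ be even, and let $h>0$ satisfy $1\le m/h\le 1+1/q$. Let $G$ be a graph on $[n]$ whose vertices carry labels $\mathbf w_i\in\{-1,1\}^m$, not necessarily distinct, with $\mathbf w_i\cdot\mathbf w_j=-h$ for every edge $ij$. Then (1) has a solution that satisfies all of (2) and has value at most $(1/2+3/q)\,n$.*

We first deduce Theorem 1.

**Proof:** [of Theorem 1] Choose a prime $p$ between $\frac16\log_2 n$ and $\frac13\log_2 n$, and set

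$$
t=\big\lceil\sqrt{6p\ln p}\,\big\rceil,\qquad m=2p+t,\qquad h=2p-t.
$$

For large $n$ we have $t\le p$, and so $|Q_m|\le 2^{3p}\le n$. Label the $n$ vertices by points of $Q_m$, using each point at most $\lceil n/|Q_m|\rceil\le 2n/|Q_m|$ times. Join two vertices if their labels are at distance $2p$.

By Lemma 1, an independent set uses at most $2^m/p=2|Q_m|/p$ different labels, so it has at most $4n/p$ vertices. Every vertex cover therefore has at least $(1-4/p)n$ vertices.

On an edge, $\mathbf w_i\cdot\mathbf w_j=m-4p=-h$. Moreover, $m/h=1+2t/h\le1+2t/p$. Theorem 2 thus applies with $q$ the largest even integer not exceeding $p/(2t)$. Here $q=\Theta(\sqrt{p/\log p})$, which is at least 12 for large $n$. The gap is at least

$$
\frac{1-4/p}{1/2+3/q}=2-O\Big(\sqrt{\frac{\log\log n}{\log n}}\Big). \qquad\square
$$

**Proof:** [of Theorem 2] Put $\mathbf u_i=\mathbf w_i/\sqrt h$ and

$$
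\mathbf y_i=\big(\sqrt{q-1},\ \ \sqrt q\,\mathbf u_i,\ \ \mathbf u_i^{\otimes q},\ \ \sqrt5\,\mathbf e_i\big),\qquad i\in[n].
$$

These vectors have a common squared length $D$. Since $\|\mathbf u_i\|^2=m/h\le1+1/q$,

$$
D\le (q-1)+(q+1)+(1+1/q)^q+5\le 2q+8. \tag{4}
$$

For $i\ne j$ we have $\mathbf y_i\cdot\mathbf y_j=P(\mathbf u_i\cdot\mathbf u_j)$, where $P(x)=x^q+qx+q-1$. As $q$ is even, $P$ is convex on $\mathbb R$ and $P(-1)=P'(-1)=0$. Hence $P\ge0$ everywhere. Since $\mathbf u_i\cdot\mathbf u_j=-1$ on edges,

$$
\mathbf y_i\cdot\mathbf y_j\ge0\ \text{ for all } i\neq j,\qquad \mathbf y_i\cdot\mathbf y_j=0\ \text{ for } ij\in E. \tag{5}
$$

The following lemma accounts for all the hypermetric inequalities.

**Lemma 2** *Let $b_1,\dots,b_n$ be integers with sum $s$, and let $\mathbf y=\sum_{i=1}^n b_i\mathbf y_i$. Then $\|\mathbf y\|^2\ge sD$.*

**Proof:** Keeping only the first and last blocks of $\mathbf y$ gives

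$$
\|\mathbf y\|^2\ge(q-1)s^2+5\sum_{i=1}^n b_i^2. \tag{6}
$$

*Case $s\le0$.* There is nothing to prove.

*Case $s=1$.* In any one coordinate of the first three blocks, all the $\mathbf y_i$ have entries $\pm a$ for a single number $a$. The entry of $\mathbf y$ is then $a\sum_i\pm b_i$, which is an odd multiple of $a$. So these blocks contribute at least as much to $\|\mathbf y\|^2$ as they do to $D$. The same holds for the last block, because $\sum b_i^2\ge1$.

*Case $s=2$.* Now $\sum b_i^2$ is positive and even. If it equals 2, then $\mathbf y=\mathbf y_i+\mathbf y_j$ for some $i\ne j$, and (5) gives $\|\mathbf y\|^2\ge2D$. Otherwise it is at least 4, and (6) and (4) give $\|\mathbf y\|^2\ge4(q-1)+20\ge2D$.

*Case $s\ge3$.* By (6) and (4), $\|\mathbf y\|^2\ge(3q-3)s\ge(2q+8)s\ge sD$, where we used $q\ge12$. □

To obtain unit vectors, let $\mathbf z_0=(1,0,\dots,0)$, and let $\mathbf z_i$ be the reflection of $\mathbf z_0$ in the hyperplane orthogonal to $\mathbf y_i$. Explicitly,

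$$
\mathbf z_i=\mathbf z_0-c\,\mathbf y_i,\qquad c=\frac{2\sqrt{q-1}}{D}.
$$

The edge constraints of (1) hold by (5). The points $\mathbf z_0,\mathbf z_1,\dots,\mathbf z_n$ are a translated and scaled copy of $\mathbf 0,\mathbf y_1,\dots,\mathbf y_n$, so they satisfy (2) by identity (3) and Lemma 2. Finally, each vertex contributes

$$
\frac{1+\mathbf z_0\cdot\mathbf z_i}{2}=1-\frac{q-1}{D}\le\frac12+\frac5{2q+8}\le\frac12+\frac3q
$$

to the objective. This proves Theorem 2. □

**Remark.** As in [7, 10], the solution also satisfies the antipodal triangle inequalities of Karakostas [12]. These say that $\|\pm\mathbf z_i\pm\mathbf z_j\pm\mathbf z_k\|^2\ge1$ for distinct $i,j,k$.

If no index is 0, the parity argument of the case $s=1$ applies unchanged. Otherwise, put $\beta=\mathbf z_0\cdot\mathbf z_i=1-2(q-1)/D$ for $i\geq1$. This is positive, because $m/h\ge1$ gives $D\ge2q+5$. The inequalities become $\mathbf z_i\cdot\mathbf z_j\le1$ and $1\pm2\beta+\mathbf z_i\cdot\mathbf z_j\ge0$. The first is trivial, and the second follows from $1-2\beta+\mathbf z_i\cdot\mathbf z_j=c^2\,\mathbf y_i\cdot\mathbf y_j\ge0$.

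## 4 This proof vs. the earlier proofs

**Borrowed ingredients.** The use of distance graphs on the cube for this problem goes back to Kleinberg and Goemans [14]. Up to a rescaling and its constant term, $P$ is Charikar's polynomial [1], which he designed to be minimized on the edges. The case $s=1$ is the observation of [10] that coordinates taking only two values give an $\ell_1$ metric. Lemma 1 is a standard instance of the method of [3, 5].

The private coordinates also have a precursor. The solution in [7], taken from Georgiou, Magen, Pitassi and Tourlakis [9], contains a tensor power of very high degree that acts almost as a diagonal term. The analysis in [7] draws slack proportional to $\sum b_i^2$ from it, for every inequality other than the triangle inequality. Our block $\sqrt5\,\mathbf e_i$ is an exact version of that term.

**Simplifications relative to [7].** That proof imports a lemma from [9] to choose the coefficients of its polynomial and to establish the edge and triangle constraints. It then estimates the nonlinear terms pair by pair. This loses a factor proportional to the size of the support, which is why its theorem is local.

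Here the coefficients are explicit, and the edge and triangle constraints come from a double root of $P$. The tensor blocks are never estimated pair by pair in a general inequality: they are either treated by parity or discarded as squared norms. The size of the support therefore plays no role. In addition, Lemma 1 replaces the theorem of Frankl and Rödl [4] used in [1, 7, 10, 14], and so in the line of work leading to [6].

**Relation to [8].** This is the closest earlier result. It covers all hypermetric inequalities through a structural study of solutions that behave like $\ell_1$ metrics once one point is removed. We had only its abstract at hand, so we cannot offer a line-by-line comparison. As we recall it, that paper obtains the same error term as Theorem 1, works with Charikar's vectors, and singles out $b_0=-1$ (our $s=2$) as the hard case, which it handles by analysing integer combinations of high tensor powers. We accordingly claim no priority for the error term or for splitting on $s$. In our proof that case takes two lines and needs no information about the tensor powers beyond (4) and (5).
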